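\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\title{Face numbers of random cones\\ and a waiting time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}\,}
\newcommand{\sH}{{\sf H}}

\newtheorem{theorem}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
Hug and Schneider showed that the expected number of $k$-faces of a Cover--Efron cone with $N$ generators in $\R^d$, divided by $\binom{N}{k}$, is strictly decreasing in $N$, for $1\le k<d<N$. For $d/N\to\delta\in(1/2,1)$, they described this quotient at the threshold $k/d\to 2-1/\delta$. When $k/d$ has a positive limit below this threshold, they found the order of the difference between $\binom{N}{k}$ and the expected face number, also for Donoho--Tanner cones. We give short proofs of these theorems. The classical formulas for the expected face numbers are rewritten in terms of a single negative binomial variable, whose law depends only on $N-d$. The monotonicity then follows by comparing two sums term by term.
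\end{abstract}

\section{Introduction}\label{sec1}

The expected face numbers of high-dimensional random cones undergo sharp transitions when the number of generators or the dimension of the faces is varied. Hug and Schneider \cite{HS21} have examined these transitions closely. The purpose of this note is to obtain their theorems in a simpler way.

Throughout, $1\le k<d<N$ are integers. We take independent random vectors $X_1,\dots,X_N$ in $\R^d$ with a common distribution which is even and vanishes on all linear hyperplanes. Their positive hull is the Donoho--Tanner cone $D_N$. Conditioning $D_N$ on the event $\{D_N\ne\R^d\}$ produces the Cover--Efron cone $C_N$. In statements that are valid for both models we write $Z_N$ for either of them. The number of $k$-dimensional faces of $Z_N$ is denoted by $f_k(Z_N)$; it is at most $\binom{N}{k}$.

Suppose that $N$ and $k$ depend on $d$ and that
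\begin{equation}\label{growth}
\delta_d:=\frac{d}{N}\to\delta\in(0,1),\qquad \rho_d:=\frac{k}{d}\to\rho\in[0,1)\qquad\mbox{as }d\to\infty.
\end{equation}
With $\rho_W(\delta):=\max\{0,2-1/\delta\}$, one has
\begin{equation}\label{weak}
\lim_{d\to\infty}\frac{\bE f_k(Z_N)}{\binom{N}{k}}=
\begin{cases}1&\mbox{for }\rho<\rho_W(\delta),\\ 0&\mbox{for }\rho>\rho_W(\delta).\end{cases}
\end{equation}
For $D_N$ this is due to Donoho and Tanner \cite{DT10}, and for $C_N$ to Hug and Schneider \cite{HS20}. If, instead, $k$ is kept fixed and $d/N\to\delta\in[0,1]$, then
\begin{equation}\label{fixed}
\lim_{d\to\infty}\frac{\bE f_k(C_N)}{\binom{N}{k}}=\min\{1,2\delta\}^k.
\end{equation}
The values $\delta\ne1/2$ were treated in \cite{HS20}. Godland, Kabluchko and Th\"ale \cite[Thm.~4.1]{GKT22} settled the value $\delta=1/2$ with the Cram\'er--Petrov theorem on moderate deviations.

The first theorem of \cite{HS21} says that $\bE f_k(C_N)/\binom{N}{k}$ is strictly decreasing in $N$. It is proved there by chaining inequalities between normalized sums of binomial coefficients; each step needs a case distinction and an estimate from \cite[Lemma~3]{HS20}. The monotonicity is then combined with results of \cite{HS20} to reprove (\ref{fixed}) for $\delta=1/2$, and with the Berry--Esseen theorem to treat $\rho=\rho_W(\delta)$ in (\ref{weak}) for $\delta>1/2$. Two further theorems give the order of $\binom{N}{k}-\bE f_k(Z_N)$ for $0<\rho<\rho_W(\delta)$. They rest on Lemmas 1 and 3 of \cite{HS20}, with separate arguments for the two models.

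The difficulty with the quotient for $C_N$ is that its numerator and denominator are usually written as tails of two different binomial distributions. However, they are also two values of the distribution function of one waiting time in coin tossing; see Section \ref{sec2}. After this observation, the monotonicity (Theorem \ref{T1}) takes a few lines, with no induction, case distinction or auxiliary estimate. The same representation gives (\ref{fixed}) for all $\delta\in[0,1]$ (Theorem \ref{T2}), the four cases of \cite[Thm.~2]{HS21} (Theorem \ref{T3}), and \cite[Thms.~3 and 4]{HS21} in a single argument (Theorem \ref{T4}). The four proofs are independent of each other. We use without proof only the classical formulas (\ref{faces}) below, the central limit theorem and Stirling's formula.

The ingredients have a history. Cover \cite{Cov65} noticed that the number of random vectors needed to span a space positively has a shifted negative binomial law (he phrased this in terms of linear separability). Our waiting time is Cover's, taken in dimension $N-d$ instead of $d$. This is the dimension of the Gale transform, which Schneider \cite{Sch21} and Kabluchko \cite{Kab26} have used to express the quotients as probabilities of positive spanning. The comparison that proves Theorem \ref{T1} is the standard argument for monotone likelihood ratios, see \cite[Sec.~1.C]{SS07}. The use of normal approximation at the threshold goes back to \cite{HS20} and \cite{GKT22}. What we add is the application of the waiting time to the theorems of \cite{HS21}.

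\section{Preliminaries}\label{sec2}

For integers $1\le m<M$, let
$$ P_{m,M}:=\frac{1}{2^{M-1}}\sum_{i=0}^{m-1}\binom{M-1}{i}.$$
Wendel \cite{Wen62} showed that $\bP(D_N\ne\R^d)=P_{d,N}$. The formulas of Donoho and Tanner \cite[Thm.~1.6]{DT10} and of Cover and Efron \cite[(3.3)]{CE67} read
\begin{equation}\label{faces}
\frac{\bE f_k(D_N)}{\binom{N}{k}}=P_{d-k,N-k},\qquad
\frac{\bE f_k(C_N)}{\binom{N}{k}}=\frac{P_{d-k,N-k}}{P_{d,N}}.
\end{equation}
In each Wendel probability appearing here, the two indices differ by the same number
$$ r:=N-d\ge 1.$$

Toss a fair coin repeatedly, and let $\eta_r$ count the heads that come before the $r$th tail. Then
$$ p_r(j):=\bP(\eta_r=j)=\binom{r+j-1}{j}2^{-r-j},\qquad j=0,1,2,\dots,$$
and therefore
\begin{equation}\label{ratios}
\frac{p_{r+1}(j)}{p_r(j)}=\frac{r+j}{2r},\qquad \frac{p_r(j+1)}{p_r(j)}=\frac{r+j}{2(j+1)}.
\end{equation}
For $m\ge 1$, the event $\{\eta_r<m\}$ occurs precisely if the first $m+r-1$ tosses show at most $m-1$ heads. Hence $\bP(\eta_r<m)=P_{m,m+r}$, and (\ref{faces}) becomes
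\begin{equation}\label{key}
\frac{\bE f_k(D_N)}{\binom{N}{k}}=\bP(\eta_r<d-k),\qquad
\frac{\bE f_k(C_N)}{\binom{N}{k}}=\frac{\bP(\eta_r<d-k)}{\bP(\eta_r<d)}.
\end{equation}

\section{The quotient decreases}\label{sec3}

\begin{theorem}[{\cite[Thm.~1]{HS21}}]\label{T1}
All integers $1\le k<d<N$ satisfy
$$ \frac{\bE f_k(C_{N+1})}{\binom{N+1}{k}}<\frac{\bE f_k(C_N)}{\binom{N}{k}}.$$
\end{theorem}

\begin{proof}
By (\ref{key}), the right side equals $A_r/(A_r+B_r)$ and the left side equals $A_{r+1}/(A_{r+1}+B_{r+1})$, where
$$ A_r:=\sum_{j=0}^{d-k-1}p_r(j)>0,\qquad B_r:=\sum_{j=d-k}^{d-1}p_r(j)>0.$$
Passing from $r$ to $r+1$ multiplies $p_r(j)$ by $(r+j)/(2r)$, which is strictly increasing in $j$. If $\lambda$ is the value of this factor at $j=d-k$, then $A_{r+1}<\lambda A_r$ and $B_{r+1}\ge\lambda B_r$. Thus $B_{r+1}/A_{r+1}>B_r/A_r$, which is the assertion.
\end{proof}

\section{Faces of fixed dimension}\label{sec4}

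For fixed $k$, the quotient is governed by the weights $p_r(j)$ with $j$ just below $d$. These are asymptotically in geometric progression, and the critical value $\delta=1/2$ in (\ref{fixed}) is the point where the geometric series ceases to converge.

\begin{theorem}[\cite{HS20,GKT22,HS21}]\label{T2}
Relation $(\ref{fixed})$ holds whenever $k\in\N$ is fixed, $N>d$, and $d/N\to\delta\in[0,1]$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Put $a_i:=p_r(d-1-i)/p_r(d-1)$ for $0\le i\le d-1$. From (\ref{key}) and (\ref{ratios}) we get
$$ 1-\frac{\bE f_k(C_N)}{\binom{N}{k}}=\frac{a_0+\dots+a_{k-1}}{a_0+\dots+a_{d-1}},\qquad
\frac{a_{i+1}}{a_i}=\frac{2(d-1-i)}{N-2-i}\quad(i\le d-2).$$
Since $a_0=1$, it follows that $a_i\to(2\delta)^i$ for each fixed $i\ge1$.

If $\delta\ge 1/2$, the numerator $a_0+\dots+a_{k-1}$ stays bounded, while the denominator tends to infinity. So the fraction tends to $0$.

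If $\delta<1/2$, fix $q\in(2\delta,1)$. For large $d$ we have $a_{i+1}/a_i\le 2(d-1)/(N-2)\le q$ for all $i\le d-2$, hence $a_i\le q^i$. By dominated convergence, the denominator tends to $1/(1-2\delta)$. So the fraction tends to $1-(2\delta)^k$.
\end{proof}

\section{At the threshold in (\ref{weak})}\label{sec5}

Let $\Phi$ be the standard normal distribution function, with $\Phi(-\infty)=0$ and $\Phi(\infty)=1$. The variable $\eta_r$ is a sum of $r$ independent copies of $\eta_1$, which has mean $1$ and variance $2$. By the central limit theorem,
\begin{equation}\label{clt}
\bP(\eta_r<m)\to\Phi(t)\qquad\mbox{if }r\to\infty\mbox{ and }\frac{m-r}{\sqrt{2r}}\to t\in[-\infty,\infty].
\end{equation}
The infinite values of $t$ are covered because $\bP(\eta_r<m)$ is increasing in $m$.

\begin{theorem}[{cf.\ \cite[Thm.~2]{HS21}}]\label{T3}
Assume $(\ref{growth})$ with $1/2<\delta<1$ and $\rho=2-1/\delta$. If
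$$ \frac{N-2d+k}{\sqrt d}\to c\in[-\infty,\infty]\qquad\mbox{as }d\to\infty,$$
then, for both $Z_N=C_N$ and $Z_N=D_N$,
$$ \lim_{d\to\infty}\frac{\bE f_k(Z_N)}{\binom{N}{k}}=\Phi\left(-\frac{c}{\sqrt{2(1-\rho)}}\right).$$
\end{theorem}

\begin{proof}
We have $r/d\to 1/\delta-1=1-\rho\in(0,1)$. Consequently, $r\to\infty$ and
$$ \frac{d-r}{\sqrt{2r}}\to\infty,\qquad
\frac{(d-k)-r}{\sqrt{2r}}=-\frac{N-2d+k}{\sqrt d}\sqrt{\frac{d}{2r}}\to-\frac{c}{\sqrt{2(1-\rho)}}.$$
It remains to apply (\ref{clt}), with $m=d$ and $m=d-k$, in (\ref{key}).
\end{proof}

Part (a) of \cite[Thm.~2]{HS21} is the case of finite $c$. In parts (b), (c), (d) it is assumed, respectively, that $N-2d+k\ge bd^\alpha$, $|N-2d+k|=O(d^\beta)$, $N-2d+k\le -bd^\alpha$, where $b>0$ and $0<\beta<1/2<\alpha<1$. These assumptions imply $c=\infty$, $0$, $-\infty$, so the limits are $0$, $1/2$, $1$, as asserted there.

\section{The order of the differences}\label{sec6}

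The difference $\binom{N}{k}-\bE f_k(Z_N)$ is controlled by a function that goes back to Donoho and Tanner \cite{DT10}, namely
$$ G(\delta,\rho):=\sH(\delta)+\delta\sH(\rho)-(1-\delta\rho)\log 2,$$
where $\sH(x):=-x\log x-(1-x)\log(1-x)$ for $x\in[0,1]$, with $0\log0:=0$.

We collect the properties of $G$ that are needed. Fix $\delta\in(1/2,1)$. The function $G(\delta,\cdot)$ is continuous and concave on $[0,1]$, and
$$ G(\delta,0)=\sH(\delta)-\log 2<0,\qquad G(\delta,1)=\sH(\delta)-(1-\delta)\log2>0,$$
the latter because $\sH(\delta)>-(1-\delta)\log(1-\delta)$ and $1-\delta<1/2$. Therefore it has exactly one zero $\rho_S(\delta)\in(0,1)$. It is negative to the left and positive to the right of this zero, and its derivative $\gamma$ at the zero satisfies $\gamma\ge G(\delta,1)/(1-\rho_S(\delta))>0$. Substitution gives $G(\delta,\rho_W(\delta))=\sH(2\delta-1)>0$, so that $\rho_S(\delta)<\rho_W(\delta)$.

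\begin{theorem}[{\cite[Thms.~3 and 4]{HS21}}]\label{T4}
Assume $(\ref{growth})$ with $1/2<\delta<1$ and $0<\rho<\rho_W(\delta)$, and let $Z_N=C_N$ or $Z_N=D_N$. There are constants $0<c_1\le c_2<\infty$, independent of $d$, such that
\begin{equation}\label{order}
\frac{c_1}{N}\,e^{NG(\delta_d,\rho_d)}\le\binom{N}{k}-\bE f_k(Z_N)\le\frac{c_2}{N}\,e^{NG(\delta_d,\rho_d)}.
\end{equation}
The difference in $(\ref{order})$ tends to $0$ if $\rho<\rho_S(\delta)$, and to $\infty$ if $\rho>\rho_S(\delta)$. For $\rho=\rho_S(\delta)$, there are sequences $N$ and $k$ satisfying $(\ref{growth})$ for which its lower limit is $0$ and its upper limit is $\infty$.
\end{theorem}

\begin{proof}
Write $m:=d-k$. By (\ref{key}) and $m<d$,
\begin{equation}\label{chain}
p_r(m)\le\frac{\bP(m\le\eta_r<d)}{\bP(\eta_r<d)}=1-\frac{\bE f_k(C_N)}{\binom{N}{k}}\le 1-\frac{\bE f_k(D_N)}{\binom{N}{k}}=\bP(\eta_r\ge m).
\end{equation}
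In particular, the difference in (\ref{order}) is always positive, so it suffices to consider large $d$. For $j\ge m$, (\ref{ratios}) gives
$$ \frac{p_r(j+1)}{p_r(j)}\le\frac{r+j}{2j}\le\frac{r+m}{2m}\to\frac{1/\delta-\rho}{2(1-\rho)}<1,$$
where the last inequality is the assumption $\rho<2-1/\delta$. Thus, for large $d$, these ratios are bounded by a constant $q<1$, and $\bP(\eta_r\ge m)\le p_r(m)/(1-q)$. By (\ref{chain}), the difference in (\ref{order}) lies between $T$ and $T/(1-q)$ in both models, where
$$ T:=\binom{N}{k}p_r(m)=\frac{r}{N-k}\cdot\frac{N!}{k!\,m!\,r!}\,2^{k-N}=\frac{N-d}{N-k}\binom{N}{d}\binom{d}{k}2^{k-N}.$$
Stirling's formula shows that $\sqrt n\,e^{-n\sH(j/n)}\binom{n}{j}$ has a positive finite limit if $n\to\infty$ and $j/n$ converges in $(0,1)$. We apply this to $\binom{N}{d}$ and $\binom{d}{k}$. By the definition of $G$,
$$ N\sH(\delta_d)+d\,\sH(\rho_d)-(N-k)\log2=NG(\delta_d,\rho_d).$$
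Since $(N-d)/(N-k)$ and $N/\sqrt{Nd}$ have positive finite limits, so has $Ne^{-NG(\delta_d,\rho_d)}\,T$. This proves (\ref{order}).

If $\rho\ne\rho_S(\delta)$, then $G(\delta_d,\rho_d)\to G(\delta,\rho)$, which has the sign of $\rho-\rho_S(\delta)$. The stated limits now follow from (\ref{order}).

If $\rho=\rho_S(\delta)$, we take, for large $d$,
$$ N:=\lceil d/\delta\rceil,\qquad k:=\big\lfloor\rho d+(-1)^d\sqrt d\big\rfloor.$$
Then $\delta_d=\delta+O(1/d)$ and $\rho_d=\rho+(-1)^d/\sqrt d+O(1/d)$. As $G$ is smooth near $(\delta,\rho)$ and vanishes at this point, Taylor's formula yields
$$ NG(\delta_d,\rho_d)=(-1)^d\,\frac{\gamma}{\delta}\sqrt d+O(1).$$
Because $\gamma>0$, (\ref{order}) shows that the difference tends to $\infty$ along even $d$ and to $0$ along odd $d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Cov65} Cover, T.M., Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. {\em IEEE Trans. Electronic Computers} {\bf EC-14} (1965), 326--334.

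\bibitem{CE67} Cover, T.M., Efron, B., Geometrical probability and random points on a hypersphere. {\em Ann. Math. Stat.} {\bf 38} (1967), 213--220.

\bibitem{DT10} Donoho, D., Tanner, J., Counting the faces of randomly-projected hypercubes and orthants, with applications. {\em Discrete Comput. Geom.} {\bf 43} (2010), 522--541.

\bibitem{GKT22} Godland, T., Kabluchko, Z., Th\"ale, C., Random cones in high dimensions I: Donoho--Tanner and Cover--Efron cones. {\em Discrete Analysis} (2022), 44 pp. arXiv:2012.06189.

\bibitem{HS20} Hug, D., Schneider, R., Threshold phenomena for random cones. {\em Discrete Comput. Geom.} {\bf 67} (2022), 564--594. arXiv:2004.11473. (Lemma numbers are as quoted in \cite{HS21}.)

\bibitem{HS21} Hug, D., Schneider, R., Another look at threshold phenomena for random cones. arXiv:2103.11394 (2021).

\bibitem{Kab26} Kabluchko, Z., Random polyhedral cones I: Distributional results via Gale duality. arXiv:2602.08581 (2026).

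\bibitem{Sch21} Schneider, R., Random Gale diagrams and neighborly polytopes in high dimensions. arXiv:2006.02156 (2020).

\bibitem{SS07} Shaked, M., Shanthikumar, J.G., {\em Stochastic Orders.} Springer, New York, 2007.

\bibitem{Wen62} Wendel, J.G., A problem in geometric probability. {\em Math. Scand.} {\bf 11} (1962), 109--111.

\end{thebibliography}

\end{document}
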